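# Optimal Mistake Bounds for Accelerated Perceptrons (and a Limit on Randomization)

Claude

*Autonomous unpublished manuscript*

## Abstract

On linearly separable data with margin $\tau$, accelerated gradient descent on the squared-hinge loss misclassifies an $O(1/(\tau^2k^2))$ fraction of the points after $k$ passes. We determine how far this mistake bound can be improved. For deterministic algorithms, the optimal bound is $\exp(-\Theta(\tau k^{3/2}))$ in the range $\tau^{-2/3}\ll k\ll\tau^{-2}$. Our lower bound allows any loss, any reweighting of the examples and unlimited computation between passes. A simple reweighted perceptron matches it up to a factor $\sqrt2$ in the exponent. It follows that separating $n\ge\tau^{-2}$ points takes $\Theta(\min\{\tau^{-2},(\log n/\tau)^{2/3}\})$ deterministic passes, which sharpens both the known upper bound and the known lower bound. Finally, we prove a lower bound of order $\exp(-O(\tau^2k^3))$ for randomized algorithms when $k=O(1/\tau)$. In particular, they too need $\Omega(\tau^{-2/3})$ passes to reach a small constant error.

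## 1 Introduction

A linear classifier on separable data is the simplest model that interpolates its training set. If the margin is $\tau$, the perceptron fits the data after at most $1/\tau^2$ updates [14]. Vaswani, Bach and Schmidt [19] measured the progress of such methods by a *mistake bound*, meaning the fraction of points misclassified by the $k$-th iterate. Using the squared-hinge loss, they obtained $O(n^2/(\tau^6k^2))$ for accelerated stochastic gradient descent (SGD) on $n$ points. They also observed that the batch accelerated method gives $O(1/(\tau^2k^2))$ after $k$ passes, independently of $n$. We ask for the best mistake bound that $k$ passes can give.

Most related work counts the passes needed to classify every point correctly. Accelerated perceptrons based on exponential weights need $O(\sqrt{\log n}/\tau)$ passes [18, 22, 5, 21]. If we read $1/n$ as the target error, this corresponds to a mistake bound of $\exp(-\Omega(\tau^2k^2))$.

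Kornowski and Shamir [10] studied algorithms that access the data through matrix-vector products, and proved that deterministic ones need $\Omega(\tau^{-2/3})$ products. Karmarkar, O'Carroll and Sidford first beat the $1/\tau$ rate [6], and then reached $\tau^{-2/3}$ up to polylogarithmic factors [7]; see also [8]. Their methods also solve more general matrix games, which we do not consider. These results settle the power of $\tau$. They leave the mistake bound open, because its dependence on $k$ is decided by the power of $\log n$.

In this paper, we first prove that every deterministic $k$-pass algorithm has worst-case error at least $(1-\tau\sqrt{k+1})^{\sqrt2k}$ (Section 3). We then give a perceptron whose error is roughly $(1-\tau\sqrt k)^k$ (Section 4). In Section 5, we use a different construction to bound randomized algorithms. To our knowledge, the $\Omega(\tau^{-2/3})$ bound was not previously known for them. Section 6 derives the deterministic complexity of linear separability up to a constant factor.

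## 2 Background

We are given examples $(x_i,y_i)\in\mathbb R^d\times\{-1,1\}$ for $i=1,\dots,n$, with $\|x_i\|\le1$. Let $a_i=y_ix_i$, and let $A$ be the matrix with rows $a_i^\top$. The data *have margin* $\tau>0$ if some unit vector $u$ satisfies $a_i^\top u\ge\tau$ for all $i$. As in [19], the error and the squared-hinge loss are

$$\operatorname{err}(w)=\frac1n\,\#\{i:a_i^\top w\le0\},\qquad f(w)=\frac1n\sum_{i=1}^n(1-a_i^\top w)_+^2 .$$

Since $\operatorname{err}(w)\le f(w)$, our lower bounds also apply to the loss.

A *pass* consists of two steps:

1. The algorithm chooses any $w\in\mathbb R^d$ and receives the *forward product* $Aw$.
2. It then chooses any $p\in\mathbb R^n$ and receives the *backward product* $A^\top p$.

A $k$-pass algorithm knows $n$, $d$ and $\tau$. It makes at most $k$ passes and outputs a vector $\hat w$. All other computation is free and uses exact arithmetic. Queries and outputs need not lie in the span of earlier answers. Up to a factor of two in the count, this is the two-sided oracle of [10].

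One pass computes $\nabla f(w)=-\frac2nA^\top(\mathbf 1-Aw)_+$, or the gradient of any other function of the margins. It can also read a single example. The model therefore contains batch and mini-batch gradient methods with any form of momentum.

We write $\mathcal E(k,\tau)$ for the infimum, over deterministic $k$-pass algorithms, of the worst-case error on datasets of margin $\tau$ and of any size and dimension.

## 3 A lower bound for deterministic perceptrons

The hard dataset is a chain in the spirit of [12, 13], in which the number of copies of each link decays geometrically. For orthonormal vectors $e_1,\dots,e_{k+1}$ and a ratio $\beta<1$, a fraction $(1-\beta)\beta^{j-1}$ of the points is proportional to $e_j-\beta e_{j+1}$. The remaining fraction $\beta^k$ is proportional to $e_{k+1}$. The sum of the points from link $j$ onwards telescopes to a multiple of $e_j$, so it reveals nothing about the later links.

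An algorithm could break this cancellation by weighting the examples unevenly. We prevent this by assigning examples to links adaptively, so that every weight vector used so far is split in exactly the right proportions. The vertex argument of Beck and Fiala [1] shows that only a few examples need to be mixtures of several links. This gives the following theorem, proved in Appendix A.1.

**Theorem 1 (Deterministic).** *Let $k\ge1$, $\tau\sqrt{k+1}<1$, $n\ge1$ and $d\ge2k+2$. For every deterministic $k$-pass algorithm, there is a dataset of $n$ points in $\mathbb R^d$ with margin $\tau$ on which*

$$\operatorname{err}(\hat w)\ \ge\ \left(1-\tau\sqrt{k+1}\right)^{\sqrt2\,k}-\frac{k^2}{n}.$$

For $k$ of order $\tau^{-2/3}$ and large $n$, a constant fraction of the data is misclassified. Unlike the bound of [10], the theorem continues to apply until $k$ is about $\tau^{-2}$.

## 4 A perceptron that attains the bound

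The algorithm builds orthonormal directions $e_1,e_2,\dots$ and stores the products $Ae_j$. Let $P_j$ be the orthogonal projector onto the span of $e_1,\dots,e_j$, with $P_0=0$. Fix $\delta\in(0,1)$, and set

$$\eta=1-\delta,\qquad\kappa=-\eta-\log(1-\eta).$$

We use an exponential loss that discounts each example by the part of its norm that has already been observed:

$$Z_j(w)=\frac1n\sum_{i=1}^n\exp\left(-a_i^\top w-\kappa\|P_ja_i\|^2\right).\tag{1}$$

Let $\pi_j(w)\in\mathbb R^n$ be the probability vector proportional to the terms of this sum. Starting from $w=0$, we perform the following steps for $j=0,\dots,k-1$, and then output $w$.

1. **Forward product.** If $j\ge1$, compute and store $Ae_j$.
2. **Corrections.** If $\operatorname{err}(w)=0$, stop and output $w$. Otherwise let $h=P_jA^\top\pi_j(w)$. If $\|h\|>\delta\tau$, replace $w$ by $w+h$ and repeat this step.
3. **Backward product.** Compute $g=A^\top\pi_j(w)$. Write $g-P_jg=s_{j+1}e_{j+1}$ with $s_{j+1}>0$ and $\|e_{j+1}\|=1$. Replace $w$ by $w+\eta e_{j+1}$.

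During Step 2, $w$ lies in the span of $e_1,\dots,e_j$. The step therefore uses only the stored products and needs no pass. We prove the following theorem in Appendix A.2.

**Theorem 2 (Upper bound).** *On data with margin $\tau$, the algorithm is well defined and its output satisfies*

$$\operatorname{err}(\hat w)\ \le\ \frac1\delta\left(1-(1-\delta)^2\,\tau\sqrt k\right)_+^{k}.$$

*It makes at most $1+2\log(n/\delta)/(\delta\tau)^2$ corrections in total. If $T=\tau k^{3/2}\ge1$, the choice $\delta=1/(2T)$ gives $\operatorname{err}(\hat w)\le2T\,e^{1-T}$.*

Each correction costs $O(nk)$ operations, independently of $d$. Combining Theorems 1 and 2, we obtain

$$\exp\left(-(\sqrt2+o(1))\,\tau k^{3/2}\right)\ \le\ \mathcal E(k,\tau)\ \le\ \exp\left(-(1-o(1))\,\tau k^{3/2}\right)$$

whenever $\tau k^{3/2}\to\infty$ and $\tau\sqrt k\to0$.

The ingredients of the algorithm are known. Step 2 is an approximate totally corrective update, as in boosting [9], and caching $Ae_j$ is standard in subspace optimization [11]. Orthogonal gradients are the basis of classical analyses of span search [12, 4]. The inequality that handles the discount comes from second-order regret bounds [3].

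The gain comes from combining them. An ordinary gradient step decreases $\log Z$ by about $s_j^2$. The discount in (1) absorbs the second-order term, so a step of constant length decreases $\log Z$ by about $s_j$. Since the directions are orthonormal, all the discounts together cost only a factor $e^\kappa$.

## 5 A lower bound for randomized perceptrons

The proof of Theorem 1 does not extend to randomized algorithms, since one random forward product tells the links apart. Instead, we encode a Gaussian linear system as a classification problem. Its hardness is expressed by the following lemma, proved in Appendix A.3.

**Lemma 1.** *For every $M>0$ there is a constant $C_M$ with the following property. Let $K\ge1$ and $d\ge C_MK$. Let $G\in\mathbb R^{d\times d}$ have independent standard Gaussian entries, and let $v$ be the first coordinate vector. If a randomized algorithm makes at most $K$ adaptive products with $G$ or $G^\top$ and outputs $\hat w$, then*

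$$\mathbb P\left(\|G\hat w\|<M\,|v^\top\hat w|\right)\le\frac1{10}.$$

Braverman et al. [2] introduced the use of square Gaussian matrices for randomized lower bounds in linear regression, where the oracle multiplies by $G^\top G$. Our algorithms may multiply by $G$ and $G^\top$ separately. We handle this by showing that they cannot distinguish $G$ from a disguised matrix with a few extra rows, for which such a vector $\hat w$ is unlikely to exist.

We then test $G\hat w$ against many directions, each of which becomes one example. This gives the following theorem, proved in Appendix A.4.

**Theorem 3 (Randomized).** *There are universal constants $c,C>0$ with the following property. Let $1\le k\le c/\tau$ and $n\ge Ck\exp(C\tau^2k^3)$. For every randomized $k$-pass algorithm, there is a dataset of $n$ points with margin $\tau$, in dimension at most $Ck$, on which*

$$\operatorname{err}(\hat w)\ \ge\ c\,\exp\left(-C\tau^2k^3\right)$$

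*with probability at least $4/5$.*

By Theorems 2 and 3, reaching a sufficiently small constant error takes $\Theta(\tau^{-2/3})$ passes, with or without randomization. Both bounds are free of logarithmic factors.

## 6 Implication for linear separability

A vector separates the data exactly when its error is below $1/n$. The preceding theorems therefore give the following result, proved in Appendix A.5.

**Corollary 1.** *Let $\tau\le1/2$ and $n\ge\tau^{-2}$. Consider the task of separating every dataset of $n$ points with margin $\tau$, in any dimension.*

1. *The optimal number of passes for deterministic algorithms is*
$$\Theta\left(\min\left\{\frac1{\tau^2},\ \left(\frac{\log n}{\tau}\right)^{2/3}\right\}\right).$$
2. *A randomized algorithm that succeeds with probability $1/2$ needs $\Omega\big(\min\{\tau^{-1},\tau^{-2/3}\log^{1/3}n\}\big)$ passes.*
3. *If $n$ is unrestricted and $\tau^{-2}$ is not an integer, the optimal number of deterministic passes is exactly $\lfloor\tau^{-2}\rfloor$.*

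For $\log n\le\tau^{-2}$, the first statement raises the lower bound of [10] by a factor $\log^{2/3}n$. It also shows that this factor can replace all the logarithms in the upper bound of [7] for this problem. These gains are logarithmic when $n$ is polynomial in $1/\tau$, and they grow with $n$. For example, when $\log n=1/\tau$ the complexity is $\Theta(\tau^{-4/3})$. The last statement shows that the classical perceptron is exactly optimal among deterministic methods whose guarantees do not depend on $n$.

## 7 Conclusion

We showed that the $O(1/(\tau^2k^2))$ mistake bound of the batch accelerated perceptron can be improved to $\exp(-\Theta(\tau k^{3/2}))$, and that no deterministic algorithm can go further. Two gaps remain. The leading constant in the deterministic exponent is only known to lie between $1$ and $\sqrt2$. For randomized algorithms, our bounds match at constant error, but beyond that point they leave the exponent between $\tau k^{3/2}$ and its square.

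## A Proofs

### A.1 Proof of Theorem 1

Let $\sigma=\tau\sqrt{k+1}\in(0,1)$, and let $\beta\in(0,1)$ solve $1-\beta=\sigma\sqrt{1+\beta^2}$. For orthonormal vectors $e_1,\dots,e_{k+1}$ to be chosen later, define

$$b_j=\frac{e_j-\beta e_{j+1}}{\sqrt{1+\beta^2}}\quad(j\le k),\qquad m_j=\sigma e_j\quad(j\le k+1).$$

By the choice of $\beta$,

$$m_j=(1-\beta)\,b_j+\beta\,m_{j+1}.\tag{2}$$

We will also choose vectors $\mathbf 1=\omega_0\ge\omega_1\ge\dots\ge\omega_k\ge0$ in $\mathbb R^n$, and set

$$A=\sum_{j=1}^k(\omega_{j-1}-\omega_j)\,b_j^\top+\omega_k\,m_{k+1}^\top.\tag{3}$$

Every row is a convex combination of $b_1,\dots,b_k,m_{k+1}$. These vectors have norm at most one, and each has inner product $\tau$ with the unit vector $u=(e_1+\dots+e_{k+1})/\sqrt{k+1}$. Hence (3) is a valid dataset with margin $\tau$.

**The answers.** We may assume that the algorithm makes exactly $k$ passes. Denote its queries by $w_1,p_1,\dots,w_k,p_k$, and write $w_{k+1}=\hat w$. Our choices will satisfy

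$$e_j^\top w_l=0\quad(l\le j\le k+1),\qquad\qquad p_l^\top\omega_j=\beta\,p_l^\top\omega_{j-1}\quad(l\le j\le k).\tag{4}$$

The first condition gives

$$Aw_l=\sum_{j<l}(\omega_{j-1}-\omega_j)\,b_j^\top w_l.\tag{5}$$

Since $e_l^\top w_l=0$, the right-hand side depends only on $w_l$ and on the vectors $e_j,\omega_j$ with $j<l$.

By the second condition, the terms of (3) with $j\ge l$, together with the last term, contribute

$$(p_l^\top\omega_{l-1})\left[\sum_{j=l}^k(1-\beta)\beta^{j-l}b_j+\beta^{k-l+1}m_{k+1}\right]$$

to $A^\top p_l$. By (2), the bracket equals $m_l$. Therefore

$$A^\top p_l=\sum_{j<l}p_l^\top(\omega_{j-1}-\omega_j)\,b_j+(p_l^\top\omega_{l-1})\,m_l,\tag{6}$$

which depends only on $p_l$, on $e_1,\dots,e_l$ and on $\omega_0,\dots,\omega_{l-1}$.

**The choices.** In pass $l$, we receive $w_l$ and answer with (5). We then choose a unit vector $e_l$ orthogonal to $e_1,\dots,e_{l-1}$ and to $w_1,\dots,w_l$. This is possible because $d\ge2k+2$. Next we receive $p_l$ and answer with (6).

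It remains to choose $\omega_l$. Let $S_{l-1}=\{i:\omega_{l-1}(i)=1\}$. Outside $S_{l-1}$, set $\omega_l=\beta\omega_{l-1}$. On $S_{l-1}$, let $\omega_l$ be a vertex that maximizes $\sum_iz_i$ over the polytope

$$\left\{z\in[0,1]^{S_{l-1}}:\ \sum_{i\in S_{l-1}}p_j(i)\,z_i=\beta\sum_{i\in S_{l-1}}p_j(i)\ \text{ for }j=1,\dots,l\right\}.$$

The polytope contains $\beta\mathbf 1$, so the maximum is at least $\beta|S_{l-1}|$. There are $l$ equality constraints, so a vertex has at most $l$ entries strictly between $0$ and $1$. Consequently,

$$|S_l|\ \ge\ \beta\,|S_{l-1}|-l.\tag{7}$$

Once the algorithm has produced its output, we choose $e_{k+1}$ orthogonal to $e_1,\dots,e_k$ and to $w_1,\dots,w_{k+1}$. Now (4) holds, so all our answers agree with the matrix (3). Since the algorithm is deterministic, it makes the same queries and gives the same output when run on this matrix.

**The mistakes.** If $i\in S_k$, then $a_i=m_{k+1}$ and $a_i^\top\hat w=0$. By (7),

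$$n\operatorname{err}(\hat w)\ \ge\ |S_k|\ \ge\ \beta^kn-\frac{k(k+1)}2\ \ge\ \beta^kn-k^2 .$$

Finally, we show that $\beta\ge(1-\sigma)^{\sqrt2}$. Writing $\beta=\tan(\pi/4-\phi)$ gives $\sigma=\sqrt2\sin\phi$, and hence

$$-\frac{d\log\beta}{d\sigma}=\frac{2}{(1-\sigma^2)\sqrt{2-\sigma^2}}\ \le\ \frac{\sqrt2}{1-\sigma}.$$

The inequality holds because $(1+\sigma)^2(2-\sigma^2)\ge(1+\sigma)(2-\sigma)\ge2$ on $[0,1]$. Integrating from $\sigma=0$, where $\beta=1$, completes the proof. ∎

### A.2 Proof of Theorem 2

A misclassified example contributes at least $e^{-\kappa}\ge\delta$ to the sum in (1). Thus, for all $j$ and $w$,

$$\operatorname{err}(w)\le Z_j(w)/\delta.\tag{8}$$

Initially $Z_0(0)=1$. We follow this potential through the two kinds of update.

**Corrections.** Let $i$ be distributed according to $\pi_j(w)$. The variable $a_i^\top h$ has mean $\|h\|^2$ and lies in $[-\|h\|,\|h\|]$. Hoeffding's lemma gives

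$$\frac{Z_j(w+h)}{Z_j(w)}=\mathbb E_i\,e^{-a_i^\top h}\ \le\ e^{-\|h\|^2+\|h\|^2/2}\ \le\ e^{-(\delta\tau)^2/2}.\tag{9}$$

A correction is made only when $\operatorname{err}(w)\ge1/n$, and then $Z_j(w)\ge\delta/n$ by (8). So Step 2 terminates. We show next that Step 3 does not increase the potential, so (9) also gives the stated bound on the total number of corrections.

**Backward products.** Let $u$ be a unit vector with margin $\tau$. In Step 3, $g$ is an average of the $a_i$, so $g^\top u\ge\tau$. Since $\|P_jg\|\le\delta\tau$,

$$s_{j+1}\,e_{j+1}^\top u=(g-P_jg)^\top u\ \ge\ \eta\tau.\tag{10}$$

In particular $g\ne P_jg$, so the step is well defined. Also $s_{j+1}\le\|g\|\le1$.

For $|t|\le1$, we have

$$-\log(1-\eta t)-\eta t=\sum_{r\ge2}\frac{(\eta t)^r}{r}\ \le\ t^2\sum_{r\ge2}\frac{\eta^r}{r}=\kappa t^2,$$

that is, $\exp(-\eta t-\kappa t^2)\le1-\eta t$. We apply this to $t_i=a_i^\top e_{j+1}$. Note that $\|P_{j+1}a_i\|^2=\|P_ja_i\|^2+t_i^2$ and $\mathbb E_it_i=g^\top e_{j+1}=s_{j+1}$. Hence

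$$\frac{Z_{j+1}(w+\eta e_{j+1})}{Z_j(w)}=\mathbb E_i\exp\left(-\eta t_i-\kappa t_i^2\right)\ \le\ 1-\eta s_{j+1}.\tag{11}$$

**Combining the steps.** If the algorithm stops early, its error is zero. Otherwise, (10) and Bessel's inequality give

$$\sum_{j=1}^k\frac{\eta^2\tau^2}{s_j^2}\ \le\ \sum_{j=1}^k(e_j^\top u)^2\ \le\ 1.$$

By the convexity of $s\mapsto s^{-2}$, the mean $\bar s$ of $s_1,\dots,s_k$ is at least $\eta\tau\sqrt k$. Using (9), (11) and the inequality of arithmetic and geometric means,

$$Z_k(\hat w)\ \le\ \prod_{j=1}^k(1-\eta s_j)\ \le\ (1-\eta\bar s)^k\ \le\ \left(1-\eta^2\tau\sqrt k\right)^k.$$

Together with (8), this proves the main bound. That bound is at most $\delta^{-1}\exp(-(1-2\delta)T)$, which equals $2Te^{1-T}$ when $\delta=1/(2T)$. ∎

### A.3 Proof of Lemma 1

Choose an integer $q\ge1$ with $\mathbb P(\chi^2_{q+1}<M^2)\le1/20$, and assume $d\ge200q^2(K+1)$. Let $\tilde G\in\mathbb R^{(d+q)\times d}$ be standard Gaussian. The minimum of $\|\tilde Gw\|^2$ subject to $v^\top w=1$ is the squared distance from the first column to the span of the other $d-1$ columns. It has law $\chi^2_{q+1}$, so

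$$\mathbb P\left(\exists\,w:\ \|\tilde Gw\|<M|v^\top w|\right)\le\frac1{20}.\tag{12}$$

**Normalizing the algorithm.** By fixing its random seed, we may assume that the algorithm is deterministic. Let it also query $G\hat w$, for a total of at most $K+1$ queries. Call $e$ a *right query* if $Ge$ is requested, and $p$ a *left query* if $G^\top p$ is requested. After Gram–Schmidt orthogonalization and the removal of redundant queries, the queries of each kind are orthonormal. The vector $G\hat w$ is then a known linear combination of answers, so the event in the lemma is determined by the transcript.

At any time, let $V$ be the span of the right queries and $U$ the span of the left queries. Let $W\supseteq U$ be the span of the left queries and of the answers to the right queries. Each query adds at most one dimension to $W$.

The queries are adaptively chosen linear measurements of a Gaussian matrix. Conditionally on the transcript, the unmeasured block, which maps $V^\perp$ to $U^\perp$, is therefore still standard Gaussian. The next answer has the following conditional law.

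- For a left query, the component in $V$ is determined by the transcript. The component in $V^\perp$ is standard Gaussian.
- For a right query, the component in $U$ is determined by the transcript. The component in $W\cap U^\perp$ is standard Gaussian. The component in $W^\perp$ has a uniform direction and squared length $\chi^2_D$, where $D=d-\dim W$. These three random quantities are independent.

**A simulation using $\tilde G$.** We now answer the same algorithm using $\tilde G$. We maintain a linear isometry $J:W\to\mathbb R^{d+q}$.

- For a left query $p$, extend $J$ isometrically to the span of $W$ and $p$ by a fixed rule. Answer $\tilde G^\top Jp$.
- For a right query $e$, write $\tilde Ge=Jx+z$ with $x\in W$ and $z\perp JW$. Draw $\xi$ uniformly from the unit sphere of $W^\perp$. Answer $x+\|z\|\xi$, and extend $J$ by setting $J\xi=z/\|z\|$.

By construction, $J$ maps the answer to each right query $e$ to $\tilde Ge$. The simulated value of $G\hat w$ thus has norm $\|\tilde G\hat w\|$. By (12), the event in the lemma has probability at most $1/20$ in the simulation.

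**Comparing the transcripts.** For any left query $p$ and right query $e$ in the simulation,

$$p^\top(\text{answer to }e)=(Jp)^\top\tilde Ge=e^\top(\text{answer to }p).$$

The determined components of the answers therefore obey the same formulas as in the real experiment. Conditionally on the whole history of the simulation, the block of $\tilde G$ that maps $V^\perp$ to $(JU)^\perp$ is standard Gaussian. So the simulated answers have the conditional laws listed above, except that $\chi^2_D$ is replaced by $\chi^2_{D+q}$.

Let $\psi=(\log\Gamma)'$. Its derivative is decreasing, and $\psi'(x)\le2/x$ for $x\ge1$. Since $D\ge d/2$, Taylor's theorem gives

$$\mathrm{KL}\left(\chi_D^2\,\|\,\chi^2_{D+q}\right)=\log\Gamma\left(\tfrac{D+q}2\right)-\log\Gamma\left(\tfrac D2\right)-\tfrac q2\,\psi\left(\tfrac D2\right)\ \le\ \frac{q^2}{8}\,\psi'\left(\tfrac D2\right)\ \le\ \frac{q^2}{d}.$$

By the chain rule and Pinsker's inequality, the total variation distance between the two transcripts is at most $\sqrt{(K+1)q^2/(2d)}\le1/20$. The lemma follows with $C_M=400q^2$. ∎

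### A.4 Proof of Theorem 3

We use four standard facts. Here $g\in\mathbb R^d$ and $G\in\mathbb R^{d\times d}$ are standard Gaussian.

- **(F1)** For $N$ independent samples from a distribution on $\mathbb R^d$, the expected supremum over halfspaces of the difference between empirical and true probability, in absolute value, is $O(\sqrt{d/N})$ [20].
- **(F2)** For any vectors $z_i$ and any $t>0$, we have $\mathbb P(|z_i^\top g|\le t\text{ for all }i)\ge\prod_i\mathbb P(|z_i^\top g|\le t)$ [17].
- **(F3)** A $1$-Lipschitz function of $g$ exceeds its mean by $t$ or more with probability at most $e^{-t^2/2}$. The same holds for deviations below the mean [23].
- **(F4)** We have $\mathbb P(\|G^{-1}\|>t\sqrt d)\le2.35/t$ [16], and $\mathbb P(\|G\|>3\sqrt d)\to0$ as $d\to\infty$ [20].

Throughout, $d$ is larger than a universal constant, and $\ell$ is a parameter with $1\le\ell\le\sqrt d/2$.

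**Test directions.** Let $z$ be uniform on the unit sphere. The first coordinate of $\sqrt d\,z$ has density $c_d(1-t^2/d)^{(d-3)/2}$, where $c_d\to1/\sqrt{2\pi}$. On $[\ell,\ell+1]$ we have $t^2/d\le1/2$, so the density there is at least $\frac14e^{-t^2}\ge\frac14e^{-4\ell^2}$. Hence, for every $x$, the set

$$H_x=\left\{z:\ z^\top x\ge\ell\|x\|/\sqrt d\right\}$$

has probability at least $\frac14e^{-4\ell^2}$.

By (F1), for a universal $C_0\ge1$ and $N=\lceil C_0de^{8\ell^2}\rceil$, there are $N$ unit vectors of which every $H_x$ contains a fraction at least $\frac18e^{-4\ell^2}$. For $n\ge N$, repeat these vectors as evenly as possible to obtain $z_1,\dots,z_n$. Then

$$\frac1n\,\#\{i:z_i\in H_x\}\ \ge\ \frac1{16}e^{-4\ell^2}\qquad\text{for all }x.\tag{13}$$

Let $\mathcal K=\{x:|z_i^\top x|\le B\ell\text{ for all }i\}$, where $B\ge1$ is a sufficiently large universal constant. There are at most $N$ distinct constraints, so (F2) gives

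$$\mathbb P(g\in\mathcal K)\ \ge\ \left(1-2e^{-B^2\ell^2/2}\right)^N\ \ge\ \exp\left(-8C_0d\,e^{(8-B^2/2)\ell^2}\right)\ \ge\ e^{-d/200}.$$

As in [15], a set of this measure is close to a typical Gaussian vector. The lower tail in (F3) forces $\mathbb E\operatorname{dist}(g,\mathcal K)\le\sqrt d/10$. The upper tail then gives

$$\mathbb P\left(\operatorname{dist}(g,\mathcal K)>\sqrt d/5\right)\le e^{-d/200}.\tag{14}$$

**The dataset.** Let $v$ be the first coordinate vector, and define

$$a_i=\frac1{4\sqrt d}\left(\frac{10B\ell}{\sqrt d}\,v-G^\top z_i\right).\tag{15}$$

One pass over this dataset can be computed from one product with $G$ and one with $G^\top$.

Let $y=(G^\top)^{-1}v$. Then $\|y\|^{-2}$ is the squared distance from the first column of $G$ to the span of the others, and has law $\chi_1^2$. By rotation invariance, $y/\|y\|$ is uniform on the sphere. Multiplying it by an independent $\chi_d$ variable gives a standard Gaussian vector $g$. By (14) and (F4), the following all hold with probability at least $0.9$:

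$$\|G\|\le3\sqrt d,\qquad\|G^{-1}\|\le50\sqrt d,\qquad\|y\|\ge\tfrac13,$$

$$0.9\sqrt d\le\|g\|\le2\sqrt d,\qquad\operatorname{dist}(g,\mathcal K)\le\sqrt d/5.$$

On this event, $\|a_i\|\le(5B+3\sqrt d)/(4\sqrt d)\le1$. Let $x^*$ be the projection of $g$ onto $\mathcal K$, and let $w^*=G^{-1}x^*$. Since $0\in\mathcal K$, we have $\|x^*\|\le\|g\|$, so $\|w^*\|\le100d$. Moreover,

$$v^\top w^*=y^\top x^*\ \ge\ \|y\|\left(\|g\|-\|g-x^*\|\right)\ \ge\ \sqrt d/5.$$

As $z_i^\top Gw^*=z_i^\top x^*\le B\ell$, it follows that

$$\frac{a_i^\top w^*}{\|w^*\|}\ \ge\ \frac{2B\ell-B\ell}{4\sqrt d\cdot100d}\ \ge\ \frac{\ell}{400\,d^{3/2}}\qquad\text{for all }i.\tag{16}$$

**The mistakes.** Take $d=C_1k$, where $C_1$ is a sufficiently large universal integer, and take $\ell=\max\{1,400\tau d^{3/2}\}$. If $k\le c/\tau$ with $c$ small enough, then $\ell\le\sqrt d/2$. By (16), the rows (15) form a valid dataset of margin $\tau$ with probability at least $0.9$.

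We run the algorithm for at most $k$ passes whether or not the dataset is valid. Lemma 1 with $M=10B$ and $K=2k$ shows that $\|G\hat w\|\ge10B|v^\top\hat w|$ with probability at least $0.9$. In that case, every $z_i\in H_{G\hat w}$ satisfies

$$z_i^\top G\hat w\ \ge\ \frac{\ell\,\|G\hat w\|}{\sqrt d}\ \ge\ \frac{10B\ell}{\sqrt d}\,v^\top\hat w,$$

which means that $a_i^\top\hat w\le0$. By (13), $\operatorname{err}(\hat w)\ge\frac1{16}e^{-4\ell^2}$.

Thus, with probability at least $0.8$, the dataset is valid and this error bound holds. By averaging over $G$, there is a fixed valid dataset on which the bound holds with probability at least $0.8$. Finally, $\ell^2\le1+400^2C_1^3\tau^2k^3$, which gives the stated forms of the error bound and of the requirement $n\ge N$. ∎

### A.5 Proof of Corollary 1

**Part 1.** Take $\delta=1/2$ in Theorem 2. The error is zero if $k\ge16/\tau^2$. It is always at most $2\exp(-\tau k^{3/2}/4)$, which is below $1/n$ once $\tau k^{3/2}>4\log(2n)$. This proves the upper bound.

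For the lower bound, let $1\le k\le c_0\min\{\tau^{-2},(\log n/\tau)^{2/3}\}$, where $c_0$ is a small universal constant. Then $\sigma=\tau\sqrt{k+1}\le\tau\sqrt{2k}\le1/2$, and

$$(1-\sigma)^{\sqrt2k}\ \ge\ e^{-2\sqrt2\,\sigma k}\ \ge\ e^{-4\tau k^{3/2}}\ \ge\ n^{-1/6}.$$

Since $n\ge\tau^{-2}$, we also have $k^2\le c_0^2(\log n)^{4/3}n^{2/3}<n^{5/6}$. The bound in Theorem 1 is therefore positive.

**Part 2.** Let $1\le k\le c_0\min\{\tau^{-1},\tau^{-2/3}\log^{1/3}n\}$. For small $c_0$,

$$Ck\exp(C\tau^2k^3)\ \le\ Cc_0\sqrt n\cdot n^{Cc_0^3}\ \le\ n.$$

Theorem 3 then shows that the algorithm fails with probability at least $4/5$ on some dataset.

**Part 3.** The classical perceptron makes at most $\lfloor\tau^{-2}\rfloor$ updates [14]. Each update takes one pass: the forward product finds a mistake, and the backward product reads that example. Conversely, let $k=\lfloor\tau^{-2}\rfloor-1$. Since $\tau^{-2}$ is not an integer, $\tau\sqrt{k+1}<1$, and the bound in Theorem 1 is positive for large $n$. ∎
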